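# The Price of Ignorance for Accountability in Dynamic Networks

Claude

*Autonomous unpublished manuscript*

Rational nodes that trade data over a changing network keep sending only if omissions are later punished. Vilaça and Rodrigues modelled this as a repeated game. An adversary fixes the evolving graph, agents see only their neighbourhoods, and one protocol must be an equilibrium on every graph that the adversary might choose. We ask how much the agents lose by not being told the graph.

Suppose that sending a value costs 1 and receiving one is worth $\beta$, and call $\beta-1$ the *margin*. At a fixed discount factor, we compare the margin needed on a family of evolving graphs with the margin needed if the graph were announced in advance. The worst ratio over all families on $n$ agents and all discount factors is the *price of ignorance*.

For belief-free protocols, whose incentives hold at every history, we find the exact margin needed on each known graph and prove that the price of ignorance is $(1+o(1))\,n\ln n$. The upper bound is attained by an explicit protocol with unbounded memory. The lower bound allows arbitrary messages and omissions, and it holds even if agents know the degrees of their neighbours. When incentives may depend on beliefs, the price is infinite, already for three agents.

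## 1 Introduction

In file sharing and gossip, neighbouring nodes repeatedly exchange values, and each node would prefer to receive without sending. A protocol enforces accountability if all values are sent and no agent ever gains by deviating. In a dynamic network a victim may never meet the offender again, so other agents may have to punish on its behalf.

*Unknown Networks.* Vilaça and Rodrigues [17] observed that these agents may not know whether they are needed. Several of them may then punish the same offence. This is wasteful, because a meeting can carry only a bounded punishment, and what is spent on one offence cannot deter another. The results of [17] give conditions under which sufficiently patient agents can be held accountable. They do not measure this waste.

*Contributions.* We measure it by comparing agents who do not know the network with equally patient agents who do. We (1) characterize belief-free accountability on a known network, (2) determine the price of ignorance for belief-free protocols, including its leading constant, and (3) show that the price is infinite for unrestricted protocols.

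*Solution Concept.* We use the oblivious adversary perfect equilibrium (OAPE) of [17]. It requires optimal behaviour on every admissible graph, on average over the histories that an agent considers possible. A protocol is *belief-free* if optimality holds at each history separately. The equilibrium proofs for both protocols in [17] argue history by history in this way.

*Necessary and Sufficient Conditions.* On a known graph, a belief-free protocol with margin $\varepsilon$ exists exactly when a discounted Hall condition holds. We call this condition $\varepsilon$-*solvency* (Theorem 1). A single belief-free protocol works on all $\varepsilon$-solvent graphs with margin $(1+o(1))\,\varepsilon n\ln n$ (Theorem 3).

Conversely, for $n\ge5$ and discount factors approaching 1, belief-free protocols lose a factor of at least $n-4$ at every $\varepsilon$. They lose a factor of $(1-o(1))\,n\ln n$ as $\varepsilon\to0$ (Theorem 2). The factor $n$ arises because a punisher cannot tell which victim needs its help. The factor $\ln n$ arises because it cannot tell how many others share the work.

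*Summary of Results.*

| Protocols | Known graph, margin $\varepsilon$ | Price of ignorance |
|---|---|---|
| Belief-free | Possible iff $\varepsilon$-solvent | $n\ln n\pm O(n\ln\ln n)$ (Corollary 1) |
| All OAPE | Solvency is sufficient but not necessary | Infinite for every $n\ge3$ (Theorem 4) |

*Related work.* The closest work is [17]. It gives one protocol for highly valuable exchanges with additional punishment actions, and another for networks with strong connectivity and known degrees. It also proves impossibility results for protocols that must serve all admissible values of $\beta$ at once, whereas our protocols may depend on $\beta$. We borrow its randomized punishments and its rule that an agent's reports about itself are ignored. Two gadgets in our lower bound develop its scenarios of indistinguishable graphs and unsafe defections.

Community enforcement goes back to Kandori [10], and Wolitzky [18] studies it at a fixed discount factor under network monitoring. Belief-free equilibria are developed in [3, 4, 14], and equilibria robust to an unknown state in [5, 9]. Nava and Piccione [12] treat an unknown static network. Carroll [2] and Krasikov and Lamba [11] treat unknown sequences of stage games.

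Ratios between locally and globally informed decisions appear in [1, 13], and Georgiou, Russell and Shvartsman [7] analyse duplicated work in partitionable networks. Our scheduling lemma is a form of service-curve earliest-deadline scheduling [15]. Our use of a password is related to the tokens of [19]. We know of no earlier bound on the ratio studied here.

## 2 Model

There are $n\ge3$ agents. An *evolving graph* $G=(G^1,G^2,\dots)$ is a sequence of undirected graphs on the agents. Before play begins, the adversary selects $G$ from a commonly known family $\mathcal G^*$. At the start of round $t$, each agent learns its neighbours in $G^t$.

### 2.1 Pairwise Exchanges

*Actions and histories.* In each round, all agents simultaneously choose an action towards each neighbour. An agent may *cooperate* (send its value), *punish* (send garbage), or *defect* (send nothing). The first two actions also carry a message from a finite set, which the protocol designer chooses for each round. A round-$t$ *history* lists all actions taken before round $t$.

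*Information and strategies.* The *view* of an agent consists of its neighbourhoods so far, its own actions, and the actions taken towards it. A strategy maps views to distributions over actions, and agents randomize independently. A *protocol* $\sigma$ is a strategy profile.

*Utility.* Sending costs 1, a received value is worth $\beta>1$, and the discount factor is $\delta\in(0,1)$. These are the general pairwise exchanges of [17], with no download cost and with punishment by garbage.

An *$i$-edge* is a pair $u=(j,t)$ such that $i$ and $j$ are neighbours in $G^t$. Its *weight* is $w(u)=\delta^t$, and $w(S)$ is the total weight of a set $S$. We measure utility relative to mutual cooperation, so the payoff of $i$ on $u$ is

$$w(u)\big(\mathbf 1[i\text{ defects on }j]-\beta\,\mathbf 1[j\text{ does not cooperate with }i]\big).$$

Let $U_i(\sigma\mid G,h)$ be the expected sum of these payoffs after history $h$.

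### 2.2 Enforcing Accountability

*Solution concept.* A belief system assigns a distribution over histories to each graph and each view. It is *consistent* with $\sigma$ if it is the limit of the conditional distributions induced by completely mixed protocols converging to $\sigma$.

The protocol $\sigma$ is a $\mathcal G^*$-*OAPE* if, under some consistent belief system, no agent can raise its expected utility at any view, for any $G\in\mathcal G^*$. It *enforces accountability* on $\mathcal G^*$ if, in addition, everyone always cooperates when nobody deviates.

We call $\sigma$ *belief-free* if

$$U_i(\sigma\mid G,h)\ge U_i((\sigma_i',\sigma_{-i})\mid G,h)$$

for all $G\in\mathcal G^*$, histories $h$, agents $i$ and strategies $\sigma_i'$. Such a protocol is an OAPE under any consistent beliefs. Consistent beliefs exist by a diagonal argument, since each belief depends on only finitely many rounds.

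*Price of ignorance.* Let $\operatorname{mar}_\delta(\mathcal G^*)$ be the infimum of $\beta-1$ over all $\beta>1$ at which a belief-free protocol enforces accountability on $\mathcal G^*$. Define

$$\Pi(n)=\sup_{\delta,\ \mathcal G^*}\ \frac{\operatorname{mar}_\delta(\mathcal G^*)}{\sup_{G\in\mathcal G^*}\operatorname{mar}_\delta(\{G\})},$$

where the supremum is over the cases with a positive, finite denominator. Define $\Pi_{\mathrm{all}}(n)$ in the same way, allowing all OAPEs in both numerator and denominator.

## 3 Properties of Belief-Free Protocols

We give one tool for lower bounds and one for constructions.

### 3.1 Omniscient Deviations

An *omniscient* strategy may depend on $G$, on the entire history before the current round, and on private coins.

**Lemma 1.** *In a belief-free protocol, no omniscient deviation is profitable, at any history of any $G\in\mathcal G^*$.*

*Proof.* At a fixed history, playing a given action once and then returning to $\sigma_i$ is an ordinary deviation, so it is not profitable. By backward induction, no omniscient strategy that returns to $\sigma_i$ at a fixed round $T$ is profitable. The payoffs after round $T$ tend uniformly to zero as $T\to\infty$. ∎

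### 3.2 Charging Protocols

In a *charging protocol* nobody defects. Agent $l$ keeps a *record* for each pair $(i,j)$ with $i\ne l$ and $i\ne j$. This is a string over $\{\text{none},\text{good},\text{bad}\}$. Its $t$-th symbol says whether, in round $t$, agent $i$ did not meet $j$, sent something to $j$, or defected on $j$.

If $l=j$, then $l$ appends the true symbol after each round. A round-$t$ message consists of strings of length less than $t$, and agents send all their records. If $l\ne j$, then $l$ takes a longest record for $(i,j)$ received from an agent other than $i$, breaking ties by sender. It appends to its own record any symbols beyond its own length. Symbols are never overwritten.

At an $i$-edge $v=(l,t)$, agent $l$ assigns a *charge* $x(u,v)\ge0$ to each $i$-edge $u$ marked good or bad in its records, subject to

$$\sum_u x(u,v)\le\beta w(v).\tag{1}$$

All other charges are zero. Charges may depend on the times at which $l$ met $i$ and on the evolution of $l$'s records about $i$, but they must not distinguish good from bad. Agent $l$ punishes $i$ with probability

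$$\frac1{\beta w(v)}\sum_{u\text{ marked bad}}x(u,v),$$

and otherwise cooperates.

**Lemma 2.** *Suppose that, for every $G\in\mathcal G^*$, round-$t$ history and agent $i$, the charges made when the other agents follow the protocol from that history satisfy*

$$\sum_v x(u,v)\ge w(u)\tag{2}$$

*for every $i$-edge $u$ of round at least $t$. Then the charging protocol is belief-free and enforces accountability.*

*Proof.* Fix $G$, the history and $i$. The other agents never defect, and they ignore what $i$ says about itself. Hence the lengths of their records about $i$ evolve independently of $i$'s behaviour, as do all symbols for rounds before $t$. Symbols for rounds from $t$ on are true. The charges are therefore fixed, and under any strategy the utility of $i$ is

$$\text{constant}+\sum_{u\text{ of round}\ \ge t}\Pr[i\text{ defects at }u]\Big(w(u)-\sum_v x(u,v)\Big).\tag{3}$$

By (2), never defecting is optimal. If nobody deviates, no symbol is bad and everyone cooperates. ∎

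## 4 Key Concepts

*Punishment opportunities.* For $i$-edges $u=(j,t)$ and $v=(l,t')$, write $u\prec v$ if $t<t'$ and some walk from $j$ to $l$ avoids $i$ and uses edges in rounds $t<t_1<\dots<t_r<t'$. The empty walk is allowed. Following [17], we call $v$ a *punishment opportunity* for $u$. The relation $\prec$ is a strict partial order.

Let $\mathrm{PO}(S)$ be the set of all $v$ with $u\prec v$ for some $u\in S$. In a charging protocol that the agents other than $i$ follow from the round of $u$ on, $u$ appears in the record used at every $v\in\mathrm{PO}(\{u\})$.

*Solvency.* An evolving graph is *$\varepsilon$-solvent* if

$$w(S)\le\varepsilon\,w(\mathrm{PO}(S))\tag{4}$$

for every agent $i$ and every antichain $S$ of $i$-edges. An antichain contains at most one edge per partner, so it has at most $n-1$ elements.

*Padded graphs.* Our examples put pressure on one agent while keeping all others solvent. Fix $\varepsilon>0$ and $0<\theta<\min(1,1/\varepsilon)$, and then take $\delta$ close to 1. Put

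$$T_0=\lceil\log_\delta\theta\rceil,\qquad L=\lceil n/(\varepsilon\theta)\rceil,\qquad T=T_0+nL.$$

Let $P$ be the largest integer with $\delta^P\ge1/(1+\varepsilon)$. A *padded graph with target $p$* has three parts.

- The *prefix* consists of the rounds before $T_0$, and is arbitrary.
- Next come $n$ *slots* of $L$ rounds each, one per agent in a fixed order. The only edge allowed in the slot of $l\neq p$ is $\{p,l\}$, and the slot of $p$ is empty. A slot is *full* if its edge is present in all its rounds.
- The *tail* starts at round $T$. The agents other than $p$ form a clique in every round. Agent $p$ meets all of them in rounds $T,T+P,T+2P,\dots$ and is otherwise isolated.

**Lemma 3.** *If $\delta$ is close enough to 1, given $n,\varepsilon,\theta$, then every padded graph has the following properties.*

*(a) Inequality (4) holds for every agent other than $p$.*

*(b) Every antichain $S$ of $p$-edges outside the prefix satisfies $w(S)\le\varepsilon\,w(\mathrm{PO}(S)\cap\text{tail})$.*

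*(c) A full slot has weight greater than $(n-1)/\varepsilon$, even without its first round.*

*(d) The $p$-edges of the tail have total weight at most $2n\theta(1+\varepsilon)/\varepsilon$.*

*In particular, the graph is $\varepsilon$-solvent if every antichain $S$ of prefix $p$-edges satisfies $w(S)\le\varepsilon\,w(\mathrm{PO}(S)\cap\text{slots})$.*

*Proof.* As $\delta\to1$, both $\delta^{T_0}$ and $\delta^T$ tend to $\theta$, and $\delta^P$ tends to $1/(1+\varepsilon)$. This gives (c) and (d).

For (a), let $t$ be the earliest round in the antichain $S$, so that $w(S)\le n\delta^t$. The graph is complete in one of the $P$ rounds after $\max(t,T)$. Every later edge of the agent lies in $\mathrm{PO}(S)$, and there is at least one per round. Thus $w(\mathrm{PO}(S))\ge\delta^t\cdot\delta^{T+P+1}/(1-\delta)$, and the second factor tends to infinity.

For (b), the elements of $S$ have distinct partners. It therefore suffices to compare each $u\in S$ with the later tail edges that have the same partner. If $u$ is in the tail, these weigh $w(u)\delta^P/(1-\delta^P)\ge w(u)/\varepsilon$. If $u$ is in a slot, they weigh at least $\delta^T(1+\varepsilon)/\varepsilon\ge\delta^{T_0}/\varepsilon\ge w(u)/\varepsilon$.

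For the last assertion, split an antichain into its prefix edges and the rest, and add the two inequalities. ∎

## 5 Enforcing Accountability in a Known Network

We show that solvency is the exact condition for belief-free accountability on a single graph.

### 5.1 Need for Solvency

An agent that defects on a set $S$ may as well defect on all of $\mathrm{PO}(S)$, while behaving innocently elsewhere.

**Lemma 4.** *If a belief-free protocol $\sigma$ enforces accountability on $\{G\}$ with $\beta=1+\varepsilon$, then $G$ is $\varepsilon$-solvent.*

*Proof.* Fix an antichain $S$ of $i$-edges. Call $l\ne i$ *tainted* in round $t$ if $(l,t)$ would belong to $\mathrm{PO}(S)$ were it an $i$-edge.

An omniscient $i$ maintains a virtual run. In each round, it draws virtual actions for itself and for the tainted agents by applying $\sigma$ to their virtual views. The virtual actions of untainted agents are their real actions, which $i$ sees after the round. In the real run, $i$ defects on $S\cup\mathrm{PO}(S)$ and plays its virtual action on every other edge.

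Suppose that $l$ is untainted in round $t+1$. Then $l$ and its round-$t$ neighbours other than $i$ are untainted in round $t$, and $(l,t)\notin S\cup\mathrm{PO}(S)$. By induction, the real and virtual views of every untainted agent coincide.

The virtual run is therefore distributed as a run of $\sigma$, in which everyone cooperates. So $i$'s partners cooperate on every edge outside $\mathrm{PO}(S)$, and $i$ obtains at least

$$w(S)+w(\mathrm{PO}(S))-\beta\,w(\mathrm{PO}(S)).$$

By Lemma 1 this is at most zero, which is (4). ∎

### 5.2 A Belief-Free OAPE for a Solvent Network

**Theorem 1.** *Let $\varepsilon>0$. A belief-free protocol enforces accountability on $\{G\}$ with $\beta=1+\varepsilon$ if and only if $G$ is $\varepsilon$-solvent.*

*Proof.* Necessity is Lemma 4. For sufficiency, let $S$ be a finite set of $i$-edges and let $S_0$ be its set of minimal elements. Since $S\setminus S_0\subseteq\mathrm{PO}(S_0)=\mathrm{PO}(S)$,

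$$w(S)\le w(S_0)+w(\mathrm{PO}(S))\le\beta\,w(\mathrm{PO}(S)).\tag{5}$$

We use the supply–demand theorem [6]: in a finite bipartite graph, the demands on one side can be met from the capacities on the other if every set of demand vertices asks for at most the capacity of its neighbourhood.

Give demand $w(u)$ to each $i$-edge $u$ of the first $N$ rounds, and capacity $\beta w(v)$ to every $i$-edge $v$. Join $u$ to $v$ if $u\prec v$. Merging capacity vertices with the same neighbours makes the graph finite. By (5), there are charges supported on pairs $u\prec v$ that satisfy (1), and that satisfy (2) for the first $N$ rounds.

Take a pointwise limit along a subsequence as $N\to\infty$. Inequality (1) is preserved. So is (2), by dominated convergence, because $x(u,v)\le\beta w(v)$ and the weights are summable. Doing this for every $i$ and applying Lemma 2 completes the proof. ∎

## 6 Enforcing Accountability in an Unknown Network

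We first prove the lower bound and then give a protocol that matches it asymptotically.

### 6.1 Need for a Larger Margin

Fix integers $k,M\ge1$ with $n\ge k+2M+2$, and write $H_M=\sum_{m=1}^M1/m$.

The idea is as follows. Agent $i$ meets each of $k$ *creditors* $M$ times, with weights close to $M/M,\dots,1/M$. The creditors then report to $M$ *collectors*. In one admissible graph, the meeting of weight $m/M$ with a particular creditor must be backed by just $m$ collectors. The creditor's own later meetings can back about $(m-1)/M$ of it. Each of these collectors must therefore supply about $1/(mM)$ on average. A collector knows neither the creditor nor $m$, so it needs capacity about $kH_M/M$, where $1/M$ would suffice on a known graph.

A general protocol need not add up punishments in this way. It might let $i$ defect after a first offence, or let $i$ move punishments around by confessing. The family below contains extra graphs that limit these possibilities.

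*The family.* Name the agents $i$, the creditors $a_1,\dots,a_k$, the collectors $b_1,\dots,b_M$, the *helpers* $g_2,\dots,g_M$, and two further agents $q$ and $d$. Any remaining agents appear only in the tail.

The *trunk* is a prefix with *levels* $m=M,M-1,\dots,1$, in this order. Level $m$ starts in round $t_m=1+\lfloor\log_\delta(m/M)\rfloor$. Put $t_{m,s}=t_m+3s-1$ for $1\le s\le k$. The trunk has exactly the following edges.

- In round $t_{m,s}-1$, agent $i$ meets $q$.
- In round $t_{m,s}$, agent $i$ meets $a_s$. We call this round *step $(m,s)$*.
- In round $t_m+3k$, every creditor meets $g_m$ if $m\ge2$, and meets every collector if $m=1$.

Take $\theta$ small and then $\delta$ close to 1. The levels are then disjoint and end before $T_0$, and $m/M-\theta\le\delta^{t_{m,s}}\le m/M$.

An *active* collector meets the target in the first $\lceil1/(M\varepsilon\theta)\rceil+1$ rounds of its slot. These edges weigh between $1/(M\varepsilon)$ and $1/(M\varepsilon)+2\theta$ in total. Any other active agent has a full slot. Inactive agents have empty slots.

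The family $\mathcal G^*$ consists of the following padded graphs. The first three kinds have target $i$.

1. The *base graph* has the trunk as its prefix. The creditors and $q$ are active.
2. The *test graph* $(m,s,A)$, where $A$ is a set of $m$ collectors, also has the trunk as its prefix. The active agents are $q$, the creditors other than $a_s$, the members of $A$, and $g_{m+1}$ if $m<M$.
3. The *twin graph* $(m,s,X)$, where $\emptyset\ne X\subseteq\{a_s,d\}$, follows the trunk through step $(m,s)$. In the next round $a_s$ meets $d$, and the prefix has no other edges. The active agents are $q$, the creditors other than $a_s$, and the members of $X$.
4. The *relay graph* $(m,s)$ has target $d$. Its prefix is the trunk cut off after step $(m,s)$, with one extra edge $\{d,q\}$ in round $t_{m,s}-2$. Only $a_s$ is active.

**Lemma 5.** *Every graph in $\mathcal G^*$ is $\varepsilon$-solvent.*

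*Proof.* We apply Lemma 3. In the base, twin and relay graphs, each prefix edge of the target precedes, in the order $\prec$, every edge of some full slot. In the relay graph the walk is $q,i,a_s$. An antichain weighs at most $n-1$, so Lemma 3(c) suffices.

In a test graph, the only exceptions are the edges with $a_s$ at levels at most $m$. An antichain contains at most one of them, and its weight is at most $m/M$. It precedes the slot edges of the $m$ active collectors, which weigh at least $m/(M\varepsilon)$. ∎

Now fix $e>0$, and suppose that a belief-free protocol $\sigma$ enforces accountability on $\mathcal G^*$ with $1<\beta\le1+e$. The constants in $O(\theta)$ below depend only on $n,\varepsilon,e$.

Let $z_l$ be the largest expected payoff that an omniscient $i$ can obtain in the slot of $l$, when $l$ is active and the target is $i$. During the slots $l$ meets nobody else, so $z_l$ is a function of $l$'s view in round $T_0$. In a graph with target $i$, define the *score* to be $i$'s remaining payoff in the prefix plus $\sum_{l\text{ active}}z_l$.

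**Lemma 6.** *Consider a graph of the family with target $i$, and a history of round at most $T_0$. Then $U_i(\sigma\mid G,h)$ is within $O(\theta)$ of the expected score under $\sigma$. No omniscient strategy improves that expected score by more than $O(\theta)$.*

*Proof.* The tail contributes $O(\theta)$ by Lemma 3(d). By the definition of $z_l$, the utility under $\sigma$ is at most its expected score plus $O(\theta)$. Conversely, any omniscient play in the prefix can be followed by optimal play in each slot. By Lemma 1, its expected score is at most $U_i(\sigma\mid G,h)+O(\theta)$. ∎

The next lemma shows that earlier offences never excuse $i$ from sending.

**Lemma 7.** *If $\theta$ is small enough, then $\sigma_i$ defects with probability zero at every step of the trunk, after every history.*

*Proof.* Let $t=t_{m,s}$, and fix a round-$(t-2)$ history $h_0$. Call the round-$t$ trunk histories that extend $h_0$ *siblings*. They differ only in what $i$ and $q$ did in round $t-1$, so $a_s$ has the same view in all of them.

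We first show that, at some sibling, $i$ plays an action $\omega$ other than defection with positive probability. Suppose not, and consider the relay graph at $h_0$. Whatever $d$ does, the round-$t$ view of $i$ is its view at some sibling. Hence $a_s$ receives nothing in round $t$.

Agent $d$ has had no earlier neighbour, so $\sigma$ tells it to cooperate with $q$. Let $d$ draw that action, defect instead, and then behave as if it had played the drawn action. The distribution of play in the slot of $a_s$ is unchanged. So $d$ gains at least $\delta^{t-2}-O(\theta)>0$, a contradiction.

Now consider the three twin graphs for $(m,s)$, and write $D$ for defection. For $l\in\{a_s,d\}$, let $f_l(\omega')$ be the expectation of $z_l$ when $i$ plays $\omega'$ in round $t$. It is the same in all three graphs and at all siblings. By Lemma 6, playing $\omega'$ and then following $\sigma$ gives $i$ the utility

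$$C+\delta^t\,\mathbf 1[\omega'=D]+\sum_{l\in X}f_l(\omega')+O(\theta),$$

where $C$ does not depend on $\omega'$.

At the sibling found above, $\omega$ is optimal in all three graphs. Taking $X=\{l\}$ gives $f_l(\omega)-f_l(D)\ge\delta^t-O(\theta)$ for both values of $l$. Hence, for $X=\{a_s,d\}$, the action $\omega$ beats $D$ by at least $\delta^t-O(\theta)>0$ at every sibling. Thus $\sigma_i$ cannot play $D$ at any sibling. ∎

Let $h$ be a trunk history, and suppose that everyone follows $\sigma$ on the rest of the trunk. Let $r_l(h)$ be the expected payoff of $i$ on its remaining trunk edges with $l$, and let $Z_l(h)$ be the expectation of $z_l$. Call a quantity *$l$-local* if it is within $O(\theta)$ of a function of $l$'s view at $h$.

**Lemma 8.** *(a) If $l$ is $q$ or a creditor, then $r_l+Z_l$ is $l$-local. (b) If $l$ is a creditor, then $r_l$ is $l$-local.*

*Proof.* (a) In the base graph, the score has one term for each such $l$, namely the remaining trunk payoff with $l$ plus $z_l$.

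Apart from $i$, agent $l$ meets in the prefix only agents who are having their first meeting. Their actions are independent of the history. The view of $l$ is therefore a Markov process controlled only by $i$'s actions towards $l$. It follows that the maximum expectation of the term for $l$ is a function of $l$'s view, and that an omniscient $i$ can attain all these maxima at once.

Under $\sigma$, the expectation of each term is at most its maximum. By Lemma 6, their sum is within $O(\theta)$ of the sum of the maxima. Hence each is within $O(\theta)$ of its own maximum.

(b) Let $l=a_s$. After step $(1,s)$ we have $r_l=0$. Up to that step, the trunk agrees with the three twin graphs for $(1,s)$. Let $Z'$ and $Z''$ be the expectations of $z_l$ and $z_d$ on their common prefix.

Apply the argument of (a) to each of these graphs, including $z_d$ in the term for $l$ when $d$ is active. It shows that $r_l+Z'$, $r_l+Z''$ and $r_l+Z'+Z''$ are all $l$-local. The sum of the first two minus the third is $r_l$. ∎

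We can now prove the lower bound.

**Theorem 2.** *Let $k,M\ge1$, $n\ge k+2M+2$, $\varepsilon>0$, and*

$$0<e<\frac{kH_M\,\varepsilon}{1+k(M-H_M)\,\varepsilon}.$$

*For every $\delta$ close enough to 1, there is a finite family of $\varepsilon$-solvent graphs on which no belief-free protocol enforces accountability with $1<\beta\le1+e$. This remains true if, in each round, every agent sees its entire connected component.*

*Proof.* Suppose that $\sigma$ is such a protocol for the family above, and put $\Phi(h)=\frac1M\sum_{c=1}^M Z_{b_c}(h)$.

Consider the random play of the trunk in which $i$ defects at every step and all other actions follow $\sigma$. We call it the *defecting path*, and take expectations along it. At step $(m,s)$, let $h$ and $h^-$ be the histories on this path just before and just after the step. Let $h^+$ be the history that would follow $h$ if $i$ obeyed $\sigma_i$ in that round. Define

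$$\Delta_{m,s}=\mathbb E[\Phi(h)-\Phi(h^-)],\qquad \Lambda^\pm_{m,s}=-\mathbb E[r_{a_s}(h^\pm)].$$

*Fact 1: $\Delta_{m,s}\ge\dfrac1M-\dfrac{\Lambda^-_{m,s}-\Lambda^+_{m,s}}m-O(\theta)$.*

Consider the test graph $(m,s,A)$. By Lemma 7, defecting at $h$ gains $\delta^{t_{m,s}}\ge m/M-\theta$ in that round. The expected utility after $h^+$ must exceed the expected utility after $h^-$ by at least this much. We compare the two using Lemma 6.

Agent $q$ and the creditors other than $a_s$ have the same views at $h^+$ and $h^-$. By Lemma 8(a), their terms cancel up to $O(\theta)$. The term for $g_{m+1}$, if present, cancels exactly, because its only trunk meeting is over. Since $\mathbb E[Z_b(h^+)]=\mathbb E[Z_b(h)]$, we obtain

$$\frac mM\le\Lambda^-_{m,s}-\Lambda^+_{m,s}+\sum_{b\in A}\mathbb E[Z_b(h)-Z_b(h^-)]+O(\theta).$$

Averaging over all sets $A$ of size $m$ turns the last sum into $m\Delta_{m,s}$. Dividing by $m$ gives the fact.

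*Fact 2: $\Lambda^+_{m,s}\ge0$ and $\Lambda^-_{1,s}=0$. For $m\ge2$,*

$$\Lambda^-_{m,s}\le\Lambda^+_{m-1,s}+\beta\,\frac{m-1}M+O(\theta).$$

The first claim follows from Lemma 7. The second holds because no trunk edge between $i$ and $a_s$ remains.

Between steps $(m,s)$ and $(m-1,s)$, agent $a_s$ meets only $g_m$. Its view just before step $(m-1,s)$ therefore has the same distribution whether, after $h^-$, agent $i$ follows $\sigma_i$ or stays on the defecting path. By Lemma 8(b), the expectation of $-r_{a_s}$ at that point of the defecting path is $\Lambda^-_{m,s}+O(\theta)$. Step $(m-1,s)$ accounts for at most $\beta(m-1)/M$ of this loss, and the later steps account for $\Lambda^+_{m-1,s}$.

*Fact 3: $\sum_{m,s}\Delta_{m,s}\le\dfrac e{M\varepsilon}+O(\theta)$.*

The expectation of $\Phi$ does not change in a round in which everyone follows $\sigma$. So the sum equals the initial value of $\Phi$ minus its expected value in round $T_0$.

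For the initial value, take a test graph with $m=M$, so that all collectors are active. At the empty history, each active $l$ has $Z_l\ge0$, because following $\sigma$ pays zero. By Lemma 6, these numbers sum to $O(\theta)$. Hence the initial value of $\Phi$ is $O(\theta)$.

For the final value, $i$ can defect throughout the slot of a collector $b$, losing at most $\beta-1\le e$ per unit of weight. Thus $z_b\ge-e/(M\varepsilon)-O(\theta)$ at every view. This proves the fact.

We now combine the three facts. By Fact 2, for each $s$,

$$\sum_{m=1}^M\frac{\Lambda^-_{m,s}-\Lambda^+_{m,s}}m\le\frac\beta M\sum_{m=1}^M\frac{m-1}m+O(\theta)\le\frac{(1+e)(M-H_M)}M+O(\theta).$$

Here each $\Lambda^+_{m,s}$ has been dropped, since it is nonnegative and its coefficient is at most $\frac1{m+1}-\frac1m<0$. Summing Fact 1 over $m$ and $s$ and applying Fact 3 gives

$$\frac e\varepsilon\ge k\big(H_M-e(M-H_M)\big)-O(\theta).$$

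For small $\theta$, this contradicts the choice of $e$.

Finally, wherever we identified the views of an agent in two graphs, its connected components were also the same. The proof therefore applies unchanged when agents see their components. ∎

For $n\ge5$, taking $M=1$ and $k=n-4$ rules out every fixed margin below $(n-4)\varepsilon$, whatever the value of $\varepsilon$.

### 6.2 A Belief-Free OAPE for All Solvent Networks

Let $u$ and $u'$ be consecutive meetings of $i$ with the same partner. The partner can charge $w(u')$ to $u$ when $u'$ occurs. This leaves the difference $w(u)-w(u')$ to be collected by an unknown number of agents, who may be unable to communicate. We give each of them a quota that depends only on its own opportunities.

Write $y_+=\max(y,0)$, and put

$$\eta=\frac1{\ln n},\qquad c_n=\frac{\ln(n/\eta)}{1-\eta},\qquad \varphi(z)=\min\Big\{1,\frac{(z-\eta/n)_+}{1-\eta}\Big\}.$$

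Then $c_n=\ln n+\ln\ln n+O(1)$. We need two properties of $\varphi$. First, for at most $n$ nonnegative numbers $z_l$,

$$\sum_l z_l\ge1\quad\Longrightarrow\quad\sum_l\varphi(z_l)\ge1.\tag{6}$$

Indeed, either some term equals 1, or the sum is at least $(\sum_l z_l-\eta)/(1-\eta)$. Second, substitution and integration by parts give

$$\int_0^\infty\varphi(s/y)\,dy=s\int_0^\infty\frac{\varphi'(z)}z\,dz\le c_ns\qquad(s\ge0).\tag{7}$$

The next lemma shows that quotas with such a bound can be met online.

**Lemma 9.** *Let $F_1,F_2,\dots$ be nonnegative, continuous, nondecreasing and eventually constant functions on $[0,\infty)$, with $\sum_rF_r(s)\le cs$ for all $s$. A clock advances in steps whose lengths are revealed one at a time. Finitely many of the functions are revealed before each step. Let $s_r$ be the clock time elapsed since $F_r$ was revealed.*

*There is a deterministic online rule that pays at most $c\lambda$ in a step of length $\lambda$ and, after every step, has paid each revealed $r$ a total of at least $F_r(s_r)$.*

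*Proof.* Let $p_r$ be the total paid to $r$ so far. We maintain, for all $s\ge0$,

$$B(s):=\sum_{r\text{ revealed}}\big(F_r(s_r+s)-p_r\big)_+\le cs-\sum_{r\text{ unrevealed}}F_r(s).$$

The right side is always nonnegative, so this holds initially. Revealing $F_r$ adds $F_r(s)$ to both sides.

Before a step of length $\lambda$ we have $B(\lambda)\le c\lambda$. Choose the least $\tau\ge\lambda$ with $B(\tau)=\min\{c\lambda,\max B\}$, and raise each $p_r$ to $\max\{p_r,F_r(s_r+\tau)\}$. This costs $B(\tau)\le c\lambda$ and meets all current quotas.

In terms of the old function $B$, the new left side is $(B(\lambda+s)-B(\tau))_+$. If it is positive, then $B(\tau)=c\lambda$, and it is at most $cs-\sum_{r\text{ unrevealed}}F_r(\lambda+s)$. The invariant follows by monotonicity. ∎

*The protocol.* The protocol $\sigma^{\mathrm{univ}}$ is a charging protocol with parameters $n,\varepsilon,\delta,\beta$. At an $i$-edge $v=(l,t)$, agent $l$ treats each $j\ne i$ separately. Let $u_1,\dots,u_R$ be the meetings of $i$ and $j$ in $l$'s record, in chronological order. If $R\ge1$, then $l$ makes the following charges.

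1. If $j=l$, it charges $w(v)$ to $u_R$.
2. It charges $\varepsilon w(v)$ to $u_R$.
3. It divides at most $c_n\varepsilon w(v)$ among $u_1,\dots,u_{R-1}$ by the rule of Lemma 9. The edge $v$ is a step of length $\varepsilon w(v)$. The function for $u_r$ is revealed when $u_{r+1}$ enters the record, and is

$$F_r(s)=\int_{w(u_{r+1})}^{w(u_r)}\varphi(s/y)\,dy.$$

Records are never overwritten, so the intervals of integration are disjoint even if a record contains false reports. By (7), Lemma 9 applies with $c=c_n$.

**Theorem 3.** *Let $\varepsilon>0$, $\delta\in(0,1)$ and $\beta\ge1+(n-1)(1+c_n)\varepsilon$. Then $\sigma^{\mathrm{univ}}$ is belief-free and enforces accountability on the family of all $\varepsilon$-solvent graphs.*

*Proof.* The bound on $\beta$ gives (1). To check (2), fix a history and an $i$-edge $u$ that has not yet been played. Let $K(u)$ be the set of $i$-edges at which the partner's record contains $u$, and put $C=\varepsilon w(K(u))$. Since $K(u)\supseteq\mathrm{PO}(\{u\})$, solvency gives $C\ge w(u)$.

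If $u$ is the last meeting of $i$ with that partner, then rule 2 charges it $C$ in total, and we are done.

Otherwise let $u'$ be their next meeting, and put $C'=\varepsilon w(K(u'))$. Then $K(u')\subseteq K(u)$ and $C\ge C'\ge w(u')$. Rule 1 charges $w(u')$ to $u$, and rule 2 charges it $C-C'$.

Let $s_l$ be the part of $C'$ that comes from edges with partner $l$, so that $\sum_l s_l=C'$. By Lemma 9, continuity and (6), rule 3 charges $u$ at least

$$\int_{w(u')}^{w(u)}\sum_l\varphi(s_l/y)\,dy\ge\min\{w(u),C'\}-w(u').$$

The three rules together charge at least $C-C'+\min\{w(u),C'\}\ge w(u)$. Lemma 2 completes the proof. ∎

**Corollary 1.** *The price of ignorance for belief-free protocols satisfies*

$$n\big(\ln n-\ln\ln n-O(1)\big)\le\Pi(n)\le n\big(\ln n+\ln\ln n+O(1)\big).$$

*Proof.* If the denominator in the definition of $\Pi(n)$ is $\varepsilon$, then every graph of the family is $\varepsilon$-solvent by Theorem 1. Theorem 3 gives $\Pi(n)\le(n-1)(1+c_n)$.

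Theorems 1 and 2, with $\varepsilon\to0$, give $\Pi(n)\ge kH_M$. Take $M=\lceil n/\ln n\rceil$ and $k=n-2M-2$. ∎

## 7 Enforcing Accountability with Beliefs

In a general OAPE, an agent's incentives may rest on a secret that it does not know. A victim can then withhold a password that a later partner will demand. In this way the offender carries the accusation itself. The later partner can make this demand only if it knows that the password should have been delivered.

**Theorem 4.** *Let $n\ge3$, $\varepsilon>0$ and $\bar\beta>1$. For every $\delta$ close enough to 1, there are evolving graphs $G$ and $G'$ with the following properties.*

*(a) Each of $\{G\}$ and $\{G'\}$ admits an OAPE that enforces accountability with $\beta=1+\varepsilon$.*

*(b) No protocol enforces accountability on $\{G,G'\}$ with $1<\beta\le\bar\beta$.*

*Consequently $\Pi_{\mathrm{all}}(n)=\infty$.*

*Proof.* Both graphs are padded with target $i$ and a small $\theta$. Let $a$ and $b$ be two other agents, with the slot of $a$ before that of $b$. In $G'$, the only prefix edge joins $a$ and $b$ in round 1. The slot of $b$ is full and the other slots are empty. The graph $G$ has two more edges: $i$ meets $a$ in round 2, and again in the first round of $a$'s slot.

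(a) The graph $G'$ is $\varepsilon$-solvent by Lemma 3, so Theorem 1 applies.

For $G$, we add a password to a charging protocol. By Lemma 3(a), the charges against agents other than $i$ can be chosen as in Theorem 1. For $i$, leave $u=(a,2)$ uncharged. Repeat the flow argument for the other $i$-edges, giving capacity $w(v)$ to slot edges and $\beta w(v)$ to tail edges. The first inequality of (5) and Lemma 3(b) give the required Hall condition. Every slot edge now has spare punishment probability at least $\varepsilon/\beta$.

In round 1, $a$ sends $b$ a uniform bit $\kappa$. Both take $\kappa=0$ if $a$ defects. At its second meeting with $i$, agent $a$ sends $\kappa$ if $i$ did not defect at $u$, and sends 0 otherwise. In the first round of $b$'s slot, $i$ forwards the bit it received, or 0 if it received none.

Unless $b$ receives $\kappa$, it *fines* $i$ by adding $\varepsilon/\beta$ to its punishment probability for the rest of the slot. By Lemma 3(c), the fine costs $i$ more than 2.

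The bits affect only punishments of $i$, and they do not affect any record. So the proof of Lemma 2 still shows that the other agents act optimally at every history. The utility of $i$ is (3) minus the expected fine. In (3), only $u$ has a positive coefficient, namely $\delta^2$.

To obtain consistent beliefs, replace each action towards a neighbour by a uniformly random one, independently with probability $\gamma$, and let $\gamma\to0$ along a subsequence. Before $i$ acts towards $b$, its only observation that can depend on $\kappa$ is the bit sent by $a$. If $i$ defected at $u$ or has received no bit, it therefore believes that $\kappa$ is uniform. Otherwise it believes that the bit it received is at least as likely as the other bit.

Under consistent beliefs it suffices to check deviations in a single round [8; 17, Proposition 1]. Forwarding the bit minimizes the probability of a fine. Defecting at $u$ gains $\delta^2<1$, but raises that probability from 0 to $1/2$, which costs more than 1. No other action lowers the probability of a fine, and no other defection increases (3). The protocol is therefore an OAPE, and everyone cooperates when nobody deviates.

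(b) Suppose that $\sigma$ enforces accountability on both graphs. In $G$, let $i$ defect at $u$ and then treat $b$ as $\sigma_i$ would in $G'$, disregarding both meetings with $a$. The view of $b$ at the start of its slot has the same distribution as in $G'$ without deviations. Hence $b$ cooperates throughout its slot.

The remaining $i$-edges weigh $O(\theta)$, so $i$ obtains at least $\delta^2-O(\bar\beta\theta)$. This is positive for small $\theta$, a contradiction.

Finally, the margin needed on $G$ alone is positive. Indeed, always defecting gains $\delta^2$ at $u$ and loses at most $\beta-1$ times the finite weight of the later edges. Thus $\Pi_{\mathrm{all}}(n)\ge(\bar\beta-1)/\varepsilon$, and $\bar\beta$ is arbitrary. ∎

In this example $\mathrm{PO}(\{u\})$ has weight $O(\theta)$, so $G$ is not $\varepsilon$-solvent for small $\theta$. The restriction to belief-free protocols in Theorem 1 is therefore essential.

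## 8 Discussion

The factor $n\ln n$ comes from combining two requirements: the network is unknown, and incentives must hold at every history. On solvent graphs, neither requirement costs anything alone. Theorem 1 handles a known network. If incentives are needed only at the start of play, agents can keep the records of Section 3.2 and punish $i$ forever once any record about $i$ is bad. By (5), no set of defections is then profitable on any $\varepsilon$-solvent graph with $\beta=1+\varepsilon$.

Several questions remain open. Our protocol keeps records of growing length, and we have not determined the price for the bounded protocols of [17]. Our lower bound gives the logarithmic factor for small margins, so the exact dependence on $\varepsilon$ is unknown. It would also be useful to know whether passwords can lower the margin of Theorem 3 on the family of all solvent graphs, and how the bounds change when some agents never cooperate, as in [16].
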